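\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage[numbers,compress]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\Fbar}{\bar{F}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\gb}{\mathbf{g}}
\newcommand{\hb}{\mathbf{h}}
\newcommand{\ob}{\mathbf{o}}
\newcommand{\pb}{\mathbf{p}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Stochastic Maximization of Coverage Functions:\\A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
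\maketitle

\begin{abstract}
Coverage objectives in machine learning are often accessible only through samples. Karimi, Lucic, Hassani and Krause showed that projected stochastic gradient ascent, followed by randomized pipage rounding, maximizes such an objective over any matroid up to a factor $1-1/e$ and an additive error $\varepsilon$. It takes $B^2\rho^2/\varepsilon^2$ iterations, where $B^2$ is the rank and $\rho$ bounds the stochastic gradients. We give a short, self-contained proof of this theorem. By truncating \emph{before} averaging, we compare the rounded set directly with the iterates in one chain of elementary inequalities. A telescoping sum then finishes the proof.
\end{abstract}

\section{Introduction}
Weighted coverage functions are among the most common submodular objectives. In influence maximization and facility location they arise as expectations, which are expensive to evaluate but easy to sample. \citet{klhk} proposed to maximize them by running stochastic gradient ascent on a concave relaxation and rounding the average iterate. Their main result \cite[Theorem~2]{klhk} is that this attains the ratio $1-1/e$, up to a small additive error, under any matroid constraint.

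Their analysis passes through the multilinear extension. It bounds this extension on both sides by the relaxation, deriving one side from a Fenchel biconjugate computation. It then invokes a convergence theorem for the average iterate and a rounding theorem for submodular functions. In this note we instead fix one element of the universe and bound the probability that the output misses it directly in terms of the iterates.

\paragraph{Our contributions.} We (i) give one short lemma that handles averaging, rounding and the factor $1-1/e$ together, and (ii) deduce the theorem from first principles, for every matroid and every starting point, with the stated number of iterations. The proof needs only a second-moment bound on the gradients. Each inequality we use is classical; the gain lies in the steps that become unnecessary.

\section{Background and problem formulation}\label{sec:background}
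Let $\Mcal$ be a matroid with rank function $r$ on a ground set $V$ of size $n$. Write $\xb(A)=\sum_{i\in A}x_i$, and let $\one_A$ be the indicator vector of $A$. The base polytope of $\Mcal$ is
\[
\Pcal=\{\xb\in\RR_+^V \mid \xb(V)=r(V),\ \xb(A)\le r(A)\text{ for all }A\subseteq V\}\subseteq[0,1]^V .
\]
Norms and projections are Euclidean, and $B:=\max_{\xb\in\Pcal}\|\xb\|=\sqrt{r(V)}$. We assume $B>0$.

The procedure \textsc{Randomized-Pipage-Round} \cite{ccpv} moves a point of $\Pcal$ to the indicator vector of a base. It stays in $\Pcal$ and makes a bounded number of steps of the form
\begin{equation}\label{eq:step}
\yb\ \gets\ \yb+\delta(\eb_i-\eb_j),\qquad i\ne j,
\end{equation}
where $\delta$ has mean zero given $i$, $j$ and the past. We need nothing else about it. For completeness, Appendix~\ref{appx:pipage} describes the procedure and checks that it terminates.

\paragraph{Problem formulation.} Each element $u$ of a finite universe $U$ has a weight $w(u)\ge0$ and a set $P_u\subseteq V$ of items that cover it. The \emph{weighted coverage function} and its relaxation are
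\[
f(S)=\sum_{u\in U}w(u)\,\II(S\cap P_u\ne\emptyset),
\qquad
\Fbar(\xb)=\sum_{u\in U}w(u)\min\{1,\xb(P_u)\}.
\]
Thus $\Fbar(\one_S)=f(S)$. A finite-valued expectation of such functions is again one, as is seen by merging all $u$ with the same $P_u$. We wish to approximate $\OPT:=\max_{S\in\Mcal}f(S)$.

At any $\xb\in\Pcal$ we can draw a stochastic gradient $\gb$. Its mean $\hb$, conditioned on the past, lies in $\partial\Fbar(\xb)$, so that
\begin{equation}\label{eq:super}
\Fbar(\yb)-\Fbar(\xb)\le\langle\hb,\yb-\xb\rangle\qquad\text{for all }\yb\in\Pcal .
\end{equation}
We assume that each draw satisfies $\EE\|\gb\|^2\le\rho^2$, where $\rho>0$. This is implied by the assumption in \cite{klhk} that $\|\gb\|\le\rho$ almost surely.

\paragraph{Further related work.} The comparison of $1-\prod_i(1-x_i)$ with $\min\{1,\sum_i x_i\}$ by a chord bound is due to \citet{gw}. \citet{as} introduced pipage rounding, applied it to coverage, and observed the convexity along $\eb_i-\eb_j$ that we use. \citet{ccpv} treated general matroids. Following a product of coordinates through a randomized rounding is an idea of \citet{srinivasan} and \citet{gkps}, carried over to matroids by \citet[Lemma~4.1]{cvz}. Our telescoping sum is the standard one for projected gradient methods \cite{zinkevich,ssbd}. Stochastic ascent on $\Fbar$ was also used for caching by \citet{iy}, and more general concave coverage objectives are studied in \cite{bff,flz}. The analysis closest to ours is that of \citet{sisalem} for the online problem, which we discuss at the end of Section~\ref{sec:main}.

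\section{Stochastic Coverage Maximization}\label{sec:main}
Algorithm~\ref{alg:scheme} is the method of \cite{klhk}. We first compare its output with its iterates, and then compare the iterates with an optimal base.

\begin{algorithm}[ht]
\caption{Gradient ascent and rounding \cite{klhk}}\label{alg:scheme}
\begin{algorithmic}[1]
\REQUIRE any $\xb^{(0)}\in\Pcal$, step sizes $\eta_t$, number of iterations $T$
\FOR{$t=0,\dots,T-1$}
\STATE draw a stochastic gradient $\gb_t$ at $\xb^{(t)}$
\STATE $\xb^{(t+1)}\gets\mathrm{Project}_\Pcal(\xb^{(t)}+\eta_t\gb_t)$
\ENDFOR
\STATE $\bar\xb\gets\frac1T\sum_{t=1}^T\xb^{(t)}$
\STATE \textbf{return} $S\gets\textsc{Randomized-Pipage-Round}(\bar\xb)$
\end{algorithmic}
\end{algorithm}

\paragraph{Rounding an average.} The following lemma is proved in Appendix~\ref{appx:lemma}.

\begin{lemma}\label{lem:hit}
Let $S$ be obtained by rounding the average $\bar\xb$ of fixed points $\xb^{(1)},\dots,\xb^{(T)}\in\Pcal$. Then for every $A\subseteq V$,
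\[
\PP[S\cap A\ne\emptyset]\ \ge\ (1-1/e)\,\frac1T\sum_{t=1}^T\min\{1,\xb^{(t)}(A)\}.
\]
\end{lemma}

Condition on the iterates, take $A=P_u$, sum with weights $w(u)$, and take expectations. This gives
\begin{equation}\label{eq:round}
\EE[f(S)]\ \ge\ (1-1/e)\,\frac1T\sum_{t=1}^T\EE[\Fbar(\xb^{(t)})].
\end{equation}

\paragraph{Convergence rate.} As $f$ is monotone, some base is optimal. Its indicator vector $\ob$ lies in $\Pcal$ and has $\Fbar(\ob)=\OPT$. For the analysis only, run the loop once more to define $\xb^{(T+1)}$. Put $d_t=\EE\|\xb^{(t)}-\ob\|^2$. Both vectors are nonnegative and have norm at most $B$, so $d_t\le2B^2$.

Projecting does not increase the distance to $\ob$, since the projection $\pb$ of a point $\zb$ satisfies $\langle\zb-\pb,\ob-\pb\rangle\le0$. Expanding the square and using \eqref{eq:super}, we get
\begin{equation}\label{eq:descent}
d_{t+1}\ \le\ \EE\|\xb^{(t)}+\eta_t\gb_t-\ob\|^2
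\ \le\ d_t-2\eta_t\bigl(\OPT-\EE[\Fbar(\xb^{(t)})]\bigr)+\eta_t^2\rho^2 .
\end{equation}
For $\eta_t=\eta:=B/(\rho\sqrt T)$, the sum over $t=1,\dots,T$ telescopes to
\begin{equation}\label{eq:rate}
\OPT-\frac1T\sum_{t=1}^T\EE[\Fbar(\xb^{(t)})]\ \le\ \frac{d_1}{2\eta T}+\frac{\eta\rho^2}{2}\ \le\ \frac32\cdot\frac{B\rho}{\sqrt T}.
\end{equation}
Now substitute \eqref{eq:rate} into \eqref{eq:round}. Since $e<3$, we have $\frac32(1-1/e)<1$, so the additive loss is at most $B\rho/\sqrt T$. This proves the theorem.

\begin{theorem}[{\cite[Theorem~2]{klhk}}]\label{thm:main}
For any weighted coverage function $f$, matroid $\Mcal$, accuracy $\varepsilon>0$ and integer $T\ge B^2\rho^2/\varepsilon^2$, Algorithm~\ref{alg:scheme} with step size $B/(\rho\sqrt T)$ returns a base $S$ of $\Mcal$ with
\[
\EE[f(S)]\ \ge\ (1-1/e)\,\OPT-\varepsilon .
\]
\end{theorem}

\paragraph{Remark.} In \cite{klhk} the step size is an input of the algorithm, and the statement of the theorem does not fix it. The text before the theorem writes $\eta_t=B/(\rho\sqrt t)$, which is undefined at $t=0$, and quotes the error bound $B\rho/\sqrt T$. That is the textbook bound for the \emph{constant} step $B/(\rho\sqrt T)$ \cite[Theorem~14.8]{ssbd}, so we have used this step. The textbook bound also starts at the origin, which is not in $\Pcal$. The factor $3/2$ in \eqref{eq:rate} pays for an arbitrary starting point.

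The same proof covers $\eta_t=B/(\rho\sqrt t)$ for $t\ge1$, with any $\eta_0>0$. Dividing \eqref{eq:descent} by $2\eta_t$ and summing by parts gives
\[
\sum_{t=1}^T\bigl(\OPT-\EE[\Fbar(\xb^{(t)})]\bigr)
\le\frac{\rho}{2B}\sum_{t=1}^T d_t\bigl(\sqrt t-\sqrt{t-1}\bigr)+\frac{B\rho}{2}\sum_{t=1}^T\frac1{\sqrt t}
\le 2B\rho\sqrt T .
\]
As $4(1-1/e)^2<1.6$, the conclusion of Theorem~\ref{thm:main} holds for this schedule once $T\ge1.6\,B^2\rho^2/\varepsilon^2$. We do not claim the constant $1$ for this schedule, and the textbook bound does not give it either.

\paragraph{Comparison to earlier proofs.} Relative to \cite{klhk}, we need neither the multilinear extension and its maximizer, nor the two-sided bound and the biconjugate, nor the rounding theorem for submodular functions.

The reduction of \citet{sisalem} already avoids the multilinear extension, and it yields the simplest earlier route that we know. It combines a regret theorem, the negative correlation theorem of \cite{cvz}, and the inequality of \cite{gw}. Since it rounds every iterate, one must add Jensen's inequality for $\Fbar$ to reach Algorithm~\ref{alg:scheme}. Here the last three ingredients are replaced by the two displays of Appendix~\ref{appx:lemma}. In the first, the sign of one coefficient, as in \cite{as}, does the work of the three cases and the second-moment computation in \cite[Lemma~4.1]{cvz}. In the second, truncating each iterate produces a number that already lies in $[0,1]$. This removes both the Jensen step and the distinction between $\bar\xb(A)<1$ and $\bar\xb(A)\ge1$. In particular, $\Fbar$ is never evaluated at $\bar\xb$.

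\section{Applications}
Both applications in \cite{klhk} can be written as $f(S)=H\cdot\PP[S\cap A\ne\emptyset]$, for a constant $H$ and a random set $A\subseteq V$. One sample of $A$ gives the stochastic gradient $\gb=H\,\II(\xb(A)<1)\,\one_A$. Its mean satisfies \eqref{eq:super}, and $\EE\|\gb\|^2\le H^2\,\EE|A|$. Hence $T\ge r(V)H^2\,\EE|A|/\varepsilon^2$ iterations suffice, which depends only on the mean size of $A$.

\paragraph{Influence maximization.} Take $H=1$, and let $A$ consist of the nodes that can reach a uniformly random node in a random propagation graph. Then $f(S)$ is the expected fraction of nodes reached from $S$.

\paragraph{Facility location.} Given utilities $w_{s,y}\in[0,H]$, draw a customer $y$ and an independent uniform threshold $\theta\in[0,H]$, and let $A=\{s\mid w_{s,y}>\theta\}$. Then $f(S)=\EE_y[\max_{s\in S}w_{s,y}]$.

\begin{thebibliography}{99}
\bibitem[Ageev and Sviridenko(2004)]{as}
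A.~A. Ageev and M.~I. Sviridenko. Pipage rounding: A new method of constructing algorithms with proven performance guarantee. \emph{J. Comb. Optim.}, 8:307--328, 2004.

\bibitem[Barman et~al.(2021)]{bff}
S.~Barman, O.~Fawzi, and P.~Ferm\'e. Tight approximation guarantees for concave coverage problems. In \emph{STACS}, 2021. arXiv:2010.00970.

\bibitem[Calinescu et~al.(2011)]{ccpv}
G.~Calinescu, C.~Chekuri, M.~P\'al, and J.~Vondr\'ak. Maximizing a monotone submodular function subject to a matroid constraint. \emph{SIAM J. Comput.}, 40(6):1740--1766, 2011.

\bibitem[Chekuri et~al.(2009)]{cvz}
C.~Chekuri, J.~Vondr\'ak, and R.~Zenklusen. Dependent randomized rounding for matroid polytopes and applications. arXiv:0909.4348, 2009.

\bibitem[Fahrbach et~al.(2026)]{flz}
M.~Fahrbach, M.~Liaee, and M.~Zadimoghaddam. Accelerated relax-and-round for concave coverage problems. arXiv:2605.06900, 2026.

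\bibitem[Gandhi et~al.(2006)]{gkps}
R.~Gandhi, S.~Khuller, S.~Parthasarathy, and A.~Srinivasan. Dependent rounding and its applications to approximation algorithms. \emph{J. ACM}, 53(3):324--360, 2006.

\bibitem[Goemans and Williamson(1994)]{gw}
M.~X. Goemans and D.~P. Williamson. New $3/4$-approximation algorithms for the maximum satisfiability problem. \emph{SIAM J. Discrete Math.}, 7(4):656--666, 1994.

\bibitem[Ioannidis and Yeh(2016)]{iy}
S.~Ioannidis and E.~Yeh. Adaptive caching networks with optimality guarantees. arXiv:1604.03175, 2016.

\bibitem[Karimi et~al.(2017)]{klhk}
M.~R. Karimi, M.~Lucic, H.~Hassani, and A.~Krause. Stochastic submodular maximization: The case of coverage functions. In \emph{NIPS}, 2017. arXiv:1711.01566.

\bibitem[Shalev-Shwartz and Ben-David(2014)]{ssbd}
S.~Shalev-Shwartz and S.~Ben-David. \emph{Understanding Machine Learning: From Theory to Algorithms}. Cambridge University Press, 2014.

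\bibitem[Si~Salem et~al.(2023)]{sisalem}
T.~Si~Salem, G.~\"Ozcan, I.~Nikolaou, E.~Terzi, and S.~Ioannidis. Online submodular maximization via online convex optimization. arXiv:2309.04339, 2023.

\bibitem[Srinivasan(2001)]{srinivasan}
A.~Srinivasan. Distributions on level-sets with applications to approximation algorithms. In \emph{FOCS}, 2001.

\bibitem[Zinkevich(2003)]{zinkevich}
M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In \emph{ICML}, 2003.
\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{lem:hit}}\label{appx:lemma}
Let $a_k=\II(k\in A)$ and $Q(\yb)=\prod_{k\in V}(1-a_ky_k)$, so that $Q(\one_S)=\II(S\cap A=\emptyset)$. In a step \eqref{eq:step},
\[
Q\bigl(\yb+\delta(\eb_i-\eb_j)\bigr)\ =\ Q(\yb)+b\,\delta-\delta^2a_ia_j\prod_{k\ne i,j}(1-a_ky_k)\ \le\ Q(\yb)+b\,\delta ,
\]
where $b$ does not depend on $\delta$. Since $\delta$ has conditional mean zero, no step increases $\EE[Q]$.

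Put $m=\frac1T\sum_{t=1}^T\min\{1,\xb^{(t)}(A)\}$. Then $m\le\bar\xb(A)$ and $0\le m\le1$, so
\[
\PP[S\cap A=\emptyset]\ =\ \EE[Q(\one_S)]\ \le\ Q(\bar\xb)\ \le\ e^{-\bar\xb(A)}\ \le\ e^{-m}\ \le\ 1-(1-1/e)\,m .
\]
The second inequality uses $1-z\le e^{-z}$. The last says that the convex function $e^{-z}$ lies below its chord on $[0,1]$. \qed

\section{The Rounding Procedure}\label{appx:pipage}
We recall the subroutine of \cite{ccpv} and the standard argument that it behaves as described in Section~\ref{sec:background}. The objective plays no role here. Call $A\subseteq V$ \emph{tight} if $\yb(A)=r(A)$.

While $\yb$ is not integral, the procedure runs a phase. A phase sets $C=V$ and repeats the following as long as $C$ contains a fractional coordinate.
\begin{enumerate}
\item Choose distinct fractional coordinates $i,j\in C$. Let $[-\delta_-,\delta_+]$ be the interval of all $\delta$ with $\yb+\delta(\eb_i-\eb_j)\in\Pcal$.
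\item Perform \eqref{eq:step} with $\delta=\delta_+$ with probability $\delta_-/(\delta_-+\delta_+)$, reading $0/0$ as $1$. Otherwise perform it with $\delta=-\delta_-$ and then exchange the names of $i$ and $j$.
\item Some constraint now blocks the direction $\eb_i-\eb_j$. If a tight set $A$ contains $i$ but not $j$, replace $C$ by $C\cap A$. Otherwise $y_j=0$; replace $C$ by $\{j\}$, which ends the phase.
\end{enumerate}
Each step stays in $\Pcal$ and has mean zero.

The set $C$ is tight whenever item~1 is reached. Indeed, $V$ is tight, a step preserves $\yb(C)$, and for tight $A$ and $C$ submodularity of the rank gives
\[
\yb(A\cap C)=\yb(A)+\yb(C)-\yb(A\cup C)\ge r(A)+r(C)-r(A\cup C)\ge r(A\cap C).
\]
Thus $\yb(C)$ is an integer, and $C$ cannot contain exactly one fractional coordinate. So the choice in item~1 is possible.

Each step shrinks $C$ and keeps exactly one of $i,j$ in it. A phase therefore has at most $n$ steps, and the coordinate kept in its last step has become integral. Integral coordinates never change, so there are at most $n$ phases. The final point is some $\one_S\in\Pcal$. It satisfies $|S|\le r(S)$ and $|S|=r(V)$, so $S$ is a base.

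\end{document}
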